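\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LIP}{\mathrm{LIP}}
\newcommand{\WIP}{\mathrm{WIP}}
\newcommand{\MP}{\textbf{($\ddagger$)}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\textbf{\Large Lagrangian Index Policy for Restless Bandits \\ \ \\ with Random Arms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent \textbf{\large Abstract:} The Lagrangian Index Policy (LIP) and the Whittle Index Policy (WIP) are asymptotically optimal for average reward restless bandits under a global attractor hypothesis, which is hard to verify and can fail. We show that for LIP it can be replaced by one random bit per state. Take $N$ two-action Markov decision processes that mix uniformly and have well spread action gaps, but are otherwise arbitrary. In each state of each process, call the better action `active' with probability $\alpha$. If $\alpha N$ arms must be active at every step, then the expected total reward per step of LIP is within a constant of the optimum, however large $N$ is. No indexability or stability condition is needed. It follows that LIP is asymptotically optimal for populations drawn from the usual random ensembles when half of the arms are active. In our model WIP can lose an amount proportional to $N$, even when all arms are indexable and have three states. The proof rests on a maximum principle for the activation threshold, which comes from the exchangeability of the action labels.

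\section{Introduction}

\subsection{Background}

A restless bandit consists of $N$ Markov decision processes (MDPs), called arms, each with an active and a passive action. Exactly $M$ arms must be active at each step \cite{Whittle}. An index policy gives a score to each state of each arm and activates the $M$ arms whose current scores are highest. Whittle's score is defined only for indexable arms. The Lagrangian index \cite{Brown,GGY2} is always defined: it is the difference of the two Q-values at the Lagrange multiplier of the relaxed problem.

Avrachenkov, Borkar and Shah \cite{ABS} compared the two policies under the average reward criterion. In their experiments LIP matched WIP on the indexable examples and remained good where WIP was poor (see also \cite{Chen}). They also proved asymptotic optimality of LIP by an exchangeability argument, for identical arms whose mean field dynamics has a global attractor. The earlier proofs for LIP and WIP \cite{Weber,Verloop,GGY1,GGY2} make the same kind of hypothesis, so this theory gives no reason to prefer one index to the other when both exist. The hypothesis can fail \cite{Weber,GGY1}, and numerically it often does for sparse random arms \cite{Hong2}.

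General results without an attractor hypothesis have been obtained by changing the policy \cite{Hong1,Hong2}. When all arms are different, the policy of \cite{Zhang} loses $O(\sqrt N)$ in total reward per step, and model predictive control does as well up to a logarithm \cite{NG}. For gaps of order $1/N$ per arm in weakly coupled MDPs, see \cite{Hong3}. These results do not explain why LIP itself should work.

We give a reason that applies to LIP and not to WIP. The \textit{absolute value} of the Lagrangian index does not depend on which action is called active. Suppose these names are assigned at random, and consider a time at which the activation threshold sets a record. The names at states whose index is larger than the threshold in absolute value have never influenced the motion of the arms, so they are unbiased. All other states are pushed in the same direction. The budget therefore cannot be met, unless the threshold is close to zero. We turn this into a bound of $O(1)$ on the total loss per step, that is, $O(1/N)$ per arm.

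Three ideas are borrowed. Worst case structure with random signs is the semirandom model used for constraint satisfaction \cite{Feige}. The ID policy of \cite{Hong2} exploits the fact that arms shielded from the constraint use exactly their share of the budget. In our setting no arm is shielded, and the randomness of the names plays that role. Finally, examining only the times at which the present dominates the past is Razumikhin's method for delay equations \cite[Chapter 5]{Hale}.

Section~\ref{sec:results} describes the random model and states the results. Section~\ref{sec:asympt} proves the main theorem, and Section~\ref{sec:ensembles} applies it to random ensembles. Section~\ref{sec:whittle} gives the counterexample for WIP. A uniform law of large numbers is proved in the Appendix.

\subsection{Model Formulation and Index Policies}

An arm $\omega=(p,r)$ consists of transition probabilities $p(y|x,u)$ and rewards $r(x,u)$. Here $x,y$ belong to a set $\X$ of $d$ states, and $u\in\{0,1\}$, with $1$ meaning active. Arm $i$ has state $X^i_n$ and action $U^i_n$ at time $n$. Given the actions, the arms move independently. For $1\le M<N$ the problem is:\\

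\noindent \textbf{($P$)} Maximize
$$\liminf_{T\to\infty}\frac1T E\left[\sum_{n=0}^{T-1}\sum_{i=1}^N r^i(X^i_n,U^i_n)\right]
\quad\mbox{subject to}\quad \sum_{i=1}^N U^i_n=M\quad\forall n.$$
Let $J^*$ denote its value. The initial states are arbitrary and may depend on the arms.

A \textit{rule} is a map $\varphi:\X\to\{0,1\}$, and $P_\varphi$ is its transition matrix. Write $\spn(f)=\max f-\min f$. The \textit{mixing time} $\tau$ of an arm is the least $k$ such that
$$\spn(P_{\varphi_1}\cdots P_{\varphi_k}f)\le\tfrac12\spn(f)\quad\mbox{for all } f \mbox{ and all rules }\varphi_1,\dots,\varphi_k.$$
All our arms have $\tau<\infty$. This holds in particular for \textit{regular} arms, those for which all products of some fixed length have positive entries. An arm is regular if $p>0$. It is also regular if every $P_\varphi$ is irreducible with a positive diagonal.

Given a subsidy $\lambda$ for passivity, consider the optimality equation
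$$Q_\lambda(x,u)=r(x,u)+\lambda(1-u)-g_\lambda+\sum_yp(y|x,u)V_\lambda(y),$$
where $V_\lambda(x)=\max_uQ_\lambda(x,u)$. Since $\tau<\infty$, the arm is unichain. So a solution exists and $g_\lambda$ is the optimal gain \cite[Section 8.4]{Puterman}. Set
$$\gamma_\lambda(x):=Q_\lambda(x,1)-Q_\lambda(x,0).$$
This is well defined by Lemma~\ref{lem:arm} below. The Lagrange multiplier $\lambda_*$ is any minimizer of the convex function
$$\bar J(\lambda):=\sum_{i=1}^Ng^i_\lambda-\lambda(N-M),$$
and $J^*\le\bar J(\lambda)$ for every $\lambda$.

LIP activates the $M$ arms with the largest values of $\gamma^i_{\lambda_*}(X^i_n)$. If each function $\lambda\mapsto\gamma_\lambda(x)$ has a single zero $W(x)$, the arm is indexable and $W$ is its Whittle index. WIP ranks the arms by $W^i(X^i_n)$. Ties are broken by any stationary rule. We write $J^{\LIP}$ and $J^{\WIP}$ for the average rewards of the two policies. Like $J^*$, these are totals over all arms.

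\section{Randomly Labelled Arms}
\label{sec:results}

\subsection{Skeletons and Labels}

Fix a reference subsidy $\lambda_0$ and write $\gamma=\gamma_{\lambda_0}$. Define the \textit{gap} and the \textit{label} of a state by
$$\Delta(x):=|\gamma(x)|,\qquad b(x):=I\{\gamma(x)>0\}.$$
Suppose that no gap vanishes. Add $\lambda_0$ to the passive rewards, and rename the two actions in each state `better' and `worse'. We call the resulting MDP the \textit{skeleton} of the arm. The label $b(x)$ records whether the better action at $x$ is the active one. Any skeleton can be combined with any vector of labels, and together they determine the arm. The optimality equation does not depend on the names of the actions, so the gaps are functions of the skeleton.

If $\varphi_1,\varphi_2,\dots$ are rules, all rows of $P_{\varphi_k}\cdots P_{\varphi_1}$ converge as $k\to\infty$ to the same probability vector. Let $\underline\pi(x)$ be the infimum of its $x$-th entry over all such sequences. It is positive for regular arms. Both $\underline\pi$ and $\tau$ are functions of the skeleton.

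From now on the arms $\omega^1,\dots,\omega^N$ are independent random objects, drawn once and known to the controller. They need not have the same law. Let $\Pi$ be the average of their laws, and put
$$h:=N^{-1/2}.$$
We assume the following under $\Pi$, for constants $\alpha\in(0,1)$, $\kappa\in(0,1]$ and $H,R,K\ge1$.

\begin{itemize}
\item[\textbf{(A0)}] The gaps are positive, and the labels $b(x)$, $x\in\X$, are i.i.d.\ Bernoulli($\alpha$) and independent of the skeleton.
\item[\textbf{(A1)}] We have $\tau\le H$ and $|r(x,u)+\lambda_0(1-u)|\le R$.
\item[\textbf{(A2)}] $\Pi(\Delta(x)\in\mathcal I)\le K(|\mathcal I|+h)$ for every state $x$ and interval $\mathcal I$.
\item[\textbf{(A3)}] $E_\Pi\big[\sum_x\underline\pi(x)I\{\Delta(x)\le s\}\big]\ge\kappa(s-h)$ for $0\le s\le1$.
\end{itemize}

Conditions (A2) and (A3) say that the gaps do not cluster and that small gaps occur. Because of the slack $h$, they allow a deterministic list of skeletons. The labels are then the only randomness in the instance. Nothing relates the mixing time to the strength of the control.

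To interpret (A0), take any instance and set $\lambda_0=\lambda_*$. Apart from states of index zero, the instance is a list of labelled skeletons, and the relaxed constraint says that the labels have stationary mean $M/N$. Condition (A0) asks that they achieve this mean by chance.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume {\rm(A0)--(A3)} and $|M-\alpha N|\le\sqrt N$. There is a constant $C$, depending only on $d,\alpha,\kappa,H,R,K$, such that
$$E\big[J^*-J^{\LIP}\big]\le E\big[\bar J(\lambda_0)-J^{\LIP}\big]\le C.$$
If LIP is run with precomputed estimates that differ from the indices $\gamma^i_{\lambda_*}(x)$ by at most $\epsilon_0$, the same holds with the bound $C(1+N\epsilon_0^2)$.
\end{theorem}

The policy uses the multiplier $\lambda_*$ of the realized instance and does not need to know $\lambda_0$. The last assertion applies to learned indices.

In the usual random ensembles the labels are fair coins by symmetry. Call a law $\Pi$ a \textit{symmetric ensemble} if:
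\begin{itemize}
\item the arm is a.s.\ regular;
\item the law of $p$ is unchanged when $p(\cdot|x,0)$ and $p(\cdot|x,1)$ are exchanged at any one state $x$;
\item the rewards are i.i.d., independent of $p$, with a density on $[0,1]$ that is bounded above and away from zero.
\end{itemize}
An example is given by uniform rewards and i.i.d.\ Dirichlet rows, with any parameter and any $d$. This law has full support, so it does not avoid the neighbourhood of any known counterexample.

\begin{theorem}\label{thm:ensemble}
Let the arms be drawn independently from a symmetric ensemble, and let $M=\lfloor\alpha N\rfloor$.
\begin{enumerate}
\item[(a)] If $\alpha=1/2$, then $E[J^*-J^{\LIP}]/N\to0$.
\item[(b)] If $\tau$ is bounded, then $E[J^*-J^{\LIP}]=O(1)$ for every $\alpha$ in an open interval containing $1/2$.
\end{enumerate}
\end{theorem}

Both the choice of index and the independence of the labels matter.

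\begin{theorem}\label{thm:whittle}
Let the arms be i.i.d.\ with law $\Pi$, and let $M=\lfloor\alpha N\rfloor$.
\begin{enumerate}
\item[(a)] For every $\alpha\in(0,1)$ there is a law $\Pi$ satisfying {\rm(A0)--(A3)}, carried by indexable three-state arms with $p>0$, and a constant $c_0>0$ such that
$$P\big(J^{\LIP}-J^{\WIP}\ge c_0N\big)\to1.$$
\item[(b)] For $\alpha=1/2$, the same skeletons can be given fair but dependent labels so that $P(J^*-J^{\LIP}\ge c_0N)\to1$.
\end{enumerate}
\end{theorem}

\section{Asymptotic Optimality}
\label{sec:asympt}

\subsection{Outline}

\begin{enumerate}
\item The arms interact only through the activation threshold. We define the mean demand for activation that follows an \textit{arbitrary} history of thresholds.
\item The random labels give a maximum principle for this demand.
\item A law of large numbers, uniform over all histories, transfers the principle to $N$ arms and shows that the threshold is of order $h$.
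\item A fraction of order $h$ of the arms then take the worse action, at a cost of order $h$ each.
\item The multiplier $\lambda_*$ differs from $\lambda_0$ by an amount of order $h$, so the argument applies to LIP.
\end{enumerate}

Adding a constant to all passive rewards leaves LIP unchanged and shifts all feasible rewards equally. We therefore take $\lambda_0=0$. The letter $C$ denotes constants that depend only on the constants in the hypotheses in force.

\subsection{Some Background Material}

\begin{lemma}\label{lem:arm}
Let $\tau\le H$. Then $V_\lambda$ is unique up to an additive constant, and
$$\spn(V_0)\le2H\spn(r),\qquad|\gamma_\lambda(x)-\gamma(x)|\le(1+2H)|\lambda|.$$
The gain $g_\lambda$ is convex in $\lambda$ with slopes in $[0,1]$. Moreover,
\begin{equation}\label{eq:loss}
g_0-r(x,u)=\Delta(x)I\{u\ne b(x)\}+\sum_yp(y|x,u)V_0(y)-V_0(x).
\end{equation}
\end{lemma}

\begin{proof}
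Let $V,V'$ be two solutions with maximizing rules $\varphi,\varphi'$. Then
$$P_{\varphi'}(V-V')\le V-V'\le P_\varphi(V-V').$$
So the set where $V-V'$ is largest is closed under $P_\varphi$, and the set where it is smallest is closed under $P_{\varphi'}$. If the sets were disjoint, a single rule would make both closed, contradicting $\tau<\infty$. This proves uniqueness.

The real line is covered by finitely many closed intervals, on each of which one rule $\varphi$ is maximizing. On such an interval, modulo constants,
$$V_\lambda=\sum_{k\ge0}P_\varphi^k\big[r(\cdot,\varphi(\cdot))+\lambda(1-\varphi)\big].$$
Both bounds follow from $\sum_k2^{-\lfloor k/H\rfloor}=2H$. The gain is the maximum of the gains of the rules, each of which is affine in $\lambda$ with slope equal to the fraction of time spent passive. Finally, \eqref{eq:loss} restates the optimality equation.
\end{proof}

Under (A1) it follows that $|\gamma|<B:=2R(1+2H)+1$.

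For $t\in\mathbb R$ let $\varphi_t(x):=I\{\gamma(x)>t\}$. A \textit{history} is a real sequence $\theta=(\theta_0,\theta_1,\dots)$, in which $\theta_k$ is the threshold used $k$ steps ago. For a given arm and history, define
$$f_0:=\varphi_{\theta_0},\qquad f_k:=P_{\varphi_{\theta_k}}f_{k-1}\quad(k\ge1).$$
With $w_k:=4\cdot2^{-k/H}$ we have $\spn(f_k)\le\spn(f_{k-1})\le w_k$. The intervals $[\min f_k,\max f_k]$ are nested and shrink to a point
$$a(\omega,\theta)=\sum_x\pi^\theta(x)\varphi_{\theta_0}(x),$$
where $\pi^\theta$ is the limiting row of $P_{\varphi_{\theta_k}}\cdots P_{\varphi_{\theta_1}}$. The \textit{mean demand} is
$$A(\theta):=E_\Pi[a(\omega,\theta)].$$

For two histories $\theta,\theta'$,
$$\|f_k-f'_k\|_\infty\le\|f_{k-1}-f'_{k-1}\|_\infty+w_kI\{\varphi_{\theta_k}\ne\varphi_{\theta'_k}\}.$$
Hence
\begin{equation}\label{eq:hybrid}
|a(\omega,\theta)-a(\omega,\theta')|\le\sum_{k\ge0}w_kI\{\varphi_{\theta_k}\ne\varphi_{\theta'_k}\}.
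\end{equation}
The two rules differ only if some $\gamma(x)$ lies between their thresholds. So (A2) gives
\begin{equation}\label{eq:lip}
|A(\theta)-A(\theta')|\le dK\sum_{k\ge0}w_k\big(|\theta_k-\theta'_k|+h\big).
\end{equation}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ulln}
Let $Y_1,\dots,Y_N$ be independent random elements, each of which determines $d$ real numbers. For $t\in\mathbb R^k$, let $F(Y,t)$ be bounded in absolute value by $L$. Suppose that it depends on $t$ only through which of the $d$ numbers of $Y$ exceed each $t_j$. Then, with an absolute constant $C$,
$$\left\|\sup_t\Big|\frac1N\sum_{i=1}^N\big(F(Y_i,t)-EF(Y_i,t)\big)\Big|\right\|_{L^2}\le CL\sqrt{\frac{k\log(2dk)}N}.$$
\end{lemma}

\subsection{The Maximum Principle}

The following property takes the place of the global attractor hypothesis.\\

\noindent \MP\ \textbf{Maximum Principle:} There are $c,\eta\in(0,1]$ and $C_1\ge0$ such that
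$$\sgn(\theta_0)\big(\alpha-A(\theta)\big)\ge c\min(|\theta_0|,1)-C_1h$$
for every history with $|\theta_k|\le(1+\eta k)|\theta_0|$ for all $k$.

\begin{proposition}\label{prop:max}
Under {\rm(A0)--(A3)}, property \MP\ holds with $c=\frac12\kappa\min(\alpha,1-\alpha)$, and with $\eta$ and $C_1$ depending only on the constants in {\rm(A0)--(A3)} and $d$.
\end{proposition}

\begin{proof}
Let $s=|\theta_0|$, which we may assume is positive. Suppose first that $|\theta_k|\le s$ for all $k$. Let $S=\{x:\Delta(x)\le s\}$, and let $\mathcal G$ be generated by the skeleton and the labels on $S$.

If $x\notin S$, then $\varphi_{\theta_k}(x)=b(x)$ for every $k$. Thus every rule in the history takes the better action at $x$, whatever its name. All the matrices $P_{\varphi_{\theta_k}}$, and hence $\pi^\theta$, are therefore $\mathcal G$-measurable. By (A0), the labels outside $S$ have conditional mean $\alpha$ given $\mathcal G$. Consequently
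$$E_\Pi[a(\omega,\theta)\,|\,\mathcal G]=\alpha\big(1-\pi^\theta(S)\big)+\sum_{x\in S}\pi^\theta(x)\varphi_{\theta_0}(x).$$
If $\theta_0=s$, then $\varphi_{\theta_0}$ vanishes on $S$, so
$$\alpha-A(\theta)=\alpha E_\Pi[\pi^\theta(S)].$$
If $\theta_0=-s$, then $\varphi_{\theta_0}=1$ on $S$ except where $\gamma=-s$, so by (A2)
$$A(\theta)-\alpha\ge(1-\alpha)E_\Pi[\pi^\theta(S)]-dKh.$$
Since $\pi^\theta\ge\underline\pi$, in both cases (A3) gives
\begin{equation}\label{eq:record}
\sgn(\theta_0)\big(\alpha-A(\theta)\big)\ge2c\min(s,1)-Ch.
\end{equation}

Now suppose only that $|\theta_k|\le(1+\eta k)s$. If $s>B$, then $A(\theta)=I\{\theta_0<0\}$ and the claim is immediate. If $s\le B$, project each $\theta_k$ onto $[-s,s]$. By \eqref{eq:lip}, this changes $A$ by at most
$$\eta\,dKB\min(s,1)\sum_kkw_k+Ch.$$
Choose $\eta$ with $\eta\,dKB\sum_kkw_k\le c$, and apply \eqref{eq:record} to the projected history.
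\end{proof}

\subsection{Proof of Asymptotic Optimality}
\label{sec:proof}

This subsection uses only (A1), (A2) and \MP.

Let $\F_n$ contain the arms, the states and actions up to time $n$, and any outside randomness used so far. Let $\epsilon\in[0,2B]$ be $\F_0$-measurable. We call a policy an \textit{$\epsilon$-threshold policy} if there are random variables $t_n\in[-B,B]$ such that
$$U^i_n=\varphi^i_{t_n}(X^i_n)\quad\mbox{whenever}\quad|\gamma^i(X^i_n)-t_n|>\epsilon.$$

\begin{proposition}\label{prop:transfer}
Let $0\le\delta\le c/2$. Consider an $\epsilon$-threshold policy such that $|N^{-1}\sum_iU^i_n-\alpha|\le\delta+h$ for all $n$. Then for every $T\ge1$,
$$\frac1{NT}E\left[\sum_{n<T}\sum_i\big(g^i_0-r^i(X^i_n,U^i_n)\big)\right]\le\frac{8dK\delta^2}{c^2}+C\Big(\frac1N+E[\epsilon^2]+\frac1T\Big).$$
\end{proposition}

\begin{proof}
\textit{Step 1: fluctuations.} Define
\begin{align*}
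D&:=\sum_x\sup_{\mathcal I}\Big|\frac1N\sum_iI\{\gamma^i(x)\in\mathcal I\}-\Pi(\gamma(x)\in\mathcal I)\Big|,\\
D'&:=\sup_\theta\Big|\frac1N\sum_ia(\omega^i,\theta)-A(\theta)\Big|,\\
D_{m,k}&:=\sup_\theta\Big|\frac1N\sum_i\Big(f^i_{k-1}(X^i_{m+1})-(p^if^i_{k-1})(X^i_m,U^i_m)\Big)\Big|.
\end{align*}
Here $\mathcal I$ ranges over intervals, $\theta$ ranges over histories, and $(pf)(x,u):=\sum_yp(y|x,u)f(y)$.

Lemma~\ref{lem:ulln} with $k=1$ gives $\|D\|_{L^2}\le Ch$. For $D'$, fix a state $x_0$ and write
$$a(\omega,\theta)=f_0(x_0)+\sum_{k\ge1}\big(f_k(x_0)-f_{k-1}(x_0)\big).$$
The $k$-th term is bounded by $w_k$ and involves $k+1$ thresholds. Summing the bounds of the lemma gives $\|D'\|_{L^2}\le Ch$. The summands of $D_{m,k}$ are bounded by $w_k$, and for fixed $\theta$ they are independent and centred given $\F_m$. Applying the lemma conditionally gives
$$\|D_{m,k}\|_{L^2}\le Chw_k\sqrt{k\log(2dk)}.$$

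\textit{Step 2: the realized history nearly meets the budget.} Fix $n$, let
$$\theta^{(n)}:=(t_n,t_{n-1},\dots,t_0,0,0,\dots),$$
and let $f_k$ refer to this history. For each arm, omitting its superscript,
\begin{align*}
U_n-a(\omega,\theta^{(n)})={}&\big[U_n-f_0(X_n)\big]+\big[f_n(X_0)-a(\omega,\theta^{(n)})\big]\\
&+\sum_{k=1}^n\big[f_{k-1}(X_{n-k+1})-(pf_{k-1})(X_{n-k},U_{n-k})\big]\\
&+\sum_{k=1}^n\big[(pf_{k-1})(X_{n-k},U_{n-k})-f_k(X_{n-k})\big].
\end{align*}
We average this over the arms and bound the absolute value of each part.

The second bracket is bounded by $w_n$. The $k$-th term of the first sum contributes at most $D_{n-k,k}$. The supremum in the definition of $D_{m,k}$ is needed here, because later thresholds depend on the transition at time $n-k$.

The $k$-th term of the last sum is bounded by $w_k$, and it vanishes if $U_{n-k}=\varphi_{t_{n-k}}(X_{n-k})$. The same holds for the first bracket, with $k=0$. At any time this equality fails for a fraction at most $dK(2\epsilon+h)+D$ of the arms.

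Using the hypothesis on $\sum_iU^i_n$, we obtain
\begin{equation}\label{eq:clear}
|A(\theta^{(n)})-\alpha|+C_1h\le\delta+\xi_n,
\end{equation}
where
$$\xi_n:=w_n+C(\epsilon+h+D)+D'+\sum_{k=1}^nD_{n-k,k}.$$
By Step 1,
\begin{equation}\label{eq:xi}
E[\xi_n^2]\le C\big(w_n^2+h^2+E[\epsilon^2]\big).
\end{equation}

\textit{Step 3: the threshold is small.} Choose $k\in\{0,\dots,n\}$ to maximize $|t_{n-k}|/(1+\eta k)$, and put $m=n-k$. For $0\le j\le m$,
$$|t_{m-j}|\le\frac{1+\eta(k+j)}{1+\eta k}|t_m|\le(1+\eta j)|t_m|.$$
So \MP\ applies to $\theta^{(m)}$, and \eqref{eq:clear} gives $c\min(|t_m|,1)\le\delta+\xi_m$. If $|t_m|>1$, this forces $\xi_m\ge c/2$. Since $|t_m|\le B$, in either case
$$|t_m|\le(\delta+2B\xi_m)/c.$$
By the choice of $k$ we have $|t_n|\le|t_m|/(1+\eta k)$. Therefore
$$t_n^2\le\frac{2\delta^2}{c^2}+\frac{8B^2}{c^2}\sum_{j=0}^n\frac{\xi_{n-j}^2}{(1+\eta j)^2}.$$
Together with \eqref{eq:xi}, this yields
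\begin{equation}\label{eq:threshold}
\frac1T\sum_{n<T}E[t_n^2]\le\frac{2\delta^2}{c^2}+C\Big(h^2+E[\epsilon^2]+\frac1T\Big).
\end{equation}

\textit{Step 4: the loss is quadratic in the threshold.} Put $s=|t_n|+\epsilon$. If $U^i_n\ne b^i(X^i_n)$, then $\Delta^i(X^i_n)\le s$. By (A2),
\begin{align*}
\frac1N\sum_i\Delta^i(X^i_n)I\{U^i_n\ne b^i(X^i_n)\}&\le s\big(dK(s+h)+D\big)\\
&\le4dKt_n^2+C(\epsilon^2+h^2+D^2).
\end{align*}
Now sum \eqref{eq:loss} over arms and times. In expectation the terms in $V_0$ telescope to at most $CN$. The claim follows from \eqref{eq:threshold}.
\end{proof}

\begin{lemma}\label{lem:multiplier}
If $|M-\alpha N|\le\sqrt N$, then $E[\min(\lambda_*^2,1)]\le C/N$.
\end{lemma}

\begin{proof}
Let $G(\lambda):=E_\Pi[g_\lambda]-\lambda(1-\alpha)$. Take $0<\lambda\le1$ and $s=c\lambda/(2dK)$. By \eqref{eq:loss}, the gain of the rule $\varphi_s$ under subsidy $\lambda$ is at least
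$$g_0-s\sum_xI\{\Delta(x)\le s\}+\lambda\big(1-a(\omega,(s,s,\dots))\big).$$
Use (A2), and apply \MP\ to the constant history. With $c':=c^2/(4dK)$ we get
\begin{equation}\label{eq:curv}
G(\lambda)-G(0)\ge\lambda(cs-C_1h)-dKs(s+h)\ge c'\lambda^2-Ch\lambda.
\end{equation}
By convexity, the right derivative $g'_\lambda$ satisfies
\begin{equation}\label{eq:slope}
E_\Pi[g'_\lambda]\ge1-\alpha+c'\lambda-Ch.
\end{equation}
If $\lambda_*>\lambda$, the right derivative of $\bar J$ at $\lambda$ is not positive. The average of $g'_\lambda$ over the $N$ arms is then at most $1-\alpha+h$. These variables are independent and lie in $[0,1]$, so Hoeffding's inequality gives
$$P(\lambda_*>\lambda)\le\exp\Big(-2N\big((c'\lambda-Ch)^+\big)^2\Big).$$
Using $\varphi_{-s}$ and left derivatives gives the same bound for $P(\lambda_*<-\lambda)$. Multiply by $2\lambda$ and integrate over $(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
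Property \MP\ holds by Proposition~\ref{prop:max}. By Lemma~\ref{lem:arm}, the scores used by the policy are within $\epsilon_0+(1+2H)|\lambda_*|$ of $\gamma$. Let $\epsilon$ be the smaller of this number and $2B$. Let $t_n$ be the $M$-th largest score at time $n$, projected onto $[-B,B]$. Since $|\gamma|<B$, the policy is an $\epsilon$-threshold policy with these thresholds.

Lemma~\ref{lem:multiplier} gives $E[\epsilon^2]\le C(\epsilon_0^2+1/N)$. Apply Proposition~\ref{prop:transfer} with $\delta=0$. Given the arms and the scores, the system is a finite Markov chain, so its expected average reward converges. Let $T\to\infty$ by bounded convergence, and recall that $\bar J(0)=\sum_ig^i_0$.
\end{proof}

\section{Application to Random Ensembles}
\label{sec:ensembles}

We prove Theorem~\ref{thm:ensemble}. Take $\lambda_0=0$ and let $\psi$ be the density of the rewards.

\subsection{Verification of the Assumptions}

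Fix $p$, a state $x$ and an action $u$. Let $V^-$ be the relative value function of the MDP in which $u$ is forbidden at $x$. The uniqueness and span assertions of Lemma~\ref{lem:arm} hold for this MDP, with the same proof. The number
$$v_u:=r(x,1-u)+\sum_y\big(p(y|x,1-u)-p(y|x,u)\big)V^-(y)$$
does not depend on $r(x,u)$. By uniqueness, the action $1-u$ is maximizing at $x$ in the original arm exactly when $r(x,u)\le v_u$, and then $\Delta(x)=v_u-r(x,u)$. Thus
\begin{equation}\label{eq:slab}
\{\Delta(x)\in\mathcal I\}\subseteq\{r(x,0)\in v_0-\mathcal I\}\cup\{r(x,1)\in v_1-\mathcal I\}.
\end{equation}
This gives (A2) with $K=2\|\psi\|_\infty$, even conditionally on $p$ and without the slack $h$. In particular, the gaps are a.s.\ positive.

Exchanging the two actions at a state preserves the law and the skeleton of the arm, and flips only that label. So (A0) holds with $\alpha=1/2$, also conditionally on $\tau$.

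Choose $H_0$ with $\Pi(\tau\le H_0)\ge1/2$. Suppose that $\tau\le H_0$ and that all rewards other than $r(x,u)$ are within $1/(16H_0+4)$ of $1/2$. Then $v_u\in[1/4,3/4]$. For $s\le1$, the event $r(x,u)\in[v_u-s/4,v_u]$ has conditional probability at least $s\inf\psi/4$, and it implies $\Delta(x)\le s$. Since $\underline\pi>0$ a.s., there is $\kappa>0$ such that
$$E_\Pi\Big[I\{\tau\le H_0\}\sum_x\underline\pi(x)I\{\Delta(x)\le s\}\Big]\ge\kappa s,\qquad0\le s\le1.$$
Hence for every $H\ge H_0$, the law $\Pi(\cdot\,|\,\tau\le H)$ satisfies (A0)--(A3). The constants $K$ and $\kappa$, and therefore $c$, do not depend on $H$.

\subsection{Unbounded Mixing Times}

We prove part (a). First we show that $\lambda_*\to0$ in probability. Conditionally on $\tau\le H_0$, the bound \eqref{eq:curv} and its counterpart for negative subsidies hold for every $N$, hence with $h=0$. Conditionally on $\tau>H_0$, the rule $\varphi_0$ has mean activity $1/2$ by (A0). Those arms therefore make a nonnegative contribution to $G(\lambda)-G(0)$. Thus
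$$G(\lambda)-G(0)\ge c'\lambda^2/2\qquad\mbox{for }|\lambda|\le1.$$
The rest of the proof of Lemma~\ref{lem:multiplier} needs no bound on $\tau$, and gives the claim.

Put $e_H=\Pi(\tau>H)$ and $\delta=e_H+1/H$. Take $H\ge H_0$ so large that $\delta\le c/2$. Call an arm \textit{fast} if $\tau\le H$. Condition on which arms are fast and on the data of the others. The $N'$ fast arms are then i.i.d.\ with law $\Pi(\cdot\,|\,\tau\le H)$.

On the fast arms, LIP acts as an $\epsilon$-threshold policy with
$$\epsilon=\min\big((1+2H)|\lambda_*|,2B\big),$$
the other arms serving as outside randomness. The fraction of fast arms that are active is always within $(N-N'+1)/(2N')$ of $1/2$. With probability tending to one, this bound is at most $\delta$.

Apply Proposition~\ref{prop:transfer} to the fast arms. Each of the other arms contributes at most $1$ to $\bar J(0)-J^{\LIP}$. Since $E[\epsilon^2]\to0$,
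$$\limsup_{N\to\infty}\frac1NE[J^*-J^{\LIP}]\le\frac{8dK\delta^2}{c^2}+e_H.$$
Letting $H\to\infty$ proves (a). \qed

\subsection{Other Budgets}

We prove part (b). For $|\lambda|\le1$, let $\Pi_\lambda$ be the law of an arm after $\lambda$ is added to its passive rewards. This operation changes neither LIP nor $J^*-J^{\LIP}$. These laws satisfy (A1) with $R=2$ and, by \eqref{eq:slab}, also (A2).

Let $A_\lambda$ be the mean demand under $\Pi_\lambda$, and put $\alpha(\lambda):=A_\lambda(0,0,\dots)$. This function is continuous, because $\Pi_\lambda$ is continuous in total variation. At a fixed $\lambda$, a.s.\ no index vanishes, so $\alpha(\lambda)=1-E_\Pi[g'_\lambda]$. By \eqref{eq:slope} with $h\to0$, we have $\alpha(\lambda)<1/2$ for $\lambda>0$. Likewise $\alpha(\lambda)>1/2$ for $\lambda<0$. So the image of every neighbourhood of $0$ contains a neighbourhood of $1/2$.

By Section~\ref{sec:proof}, it remains to prove \MP\ for $\Pi_\lambda$ and $\alpha(\lambda)$ when $\lambda$ is small. Let $\varrho(\lambda):=\|\psi(\cdot-\lambda)-\psi\|_{L^1}$, which tends to $0$ with $\lambda$. We claim that
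\begin{equation}\label{eq:tv}
|\Pi_\lambda-\Pi_0|\big(\Delta(x)\le s\big)\le C\varrho(\lambda)s.
\end{equation}

Fix $p$. Both joint densities of the rewards vanish outside $[-1,2]^{2d}$. Their difference is bounded in absolute value by
$$C\sum_y\big|\psi(r(y,0)-\lambda)-\psi(r(y,0))\big|.$$
It therefore suffices to show that, when one coordinate is fixed, the section of $\{\Delta(x)\le s\}\cap[-1,2]^{2d}$ has measure at most $Cs$. Adding the same number to all rewards does not change $\Delta$. Adding all numbers in $[0,1]$ sweeps the section through a subset of $\{\Delta(x)\le s\}\cap[-1,3]^{2d}$ whose volume equals the measure of the section. By \eqref{eq:slab}, this volume is at most $2\cdot4^{2d-1}s$. This proves \eqref{eq:tv}.

By \eqref{eq:hybrid},
$$|a(\omega,\theta)-a(\omega,(0,0,\dots))|\le\sum_kw_k\sum_xI\{\Delta(x)\le|\theta_k|\}.$$
Integrate this against $|\Pi_\lambda-\Pi_0|$. For the histories in \MP\ we obtain
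$$\big|(A_\lambda(\theta)-\alpha(\lambda))-(A_0(\theta)-\tfrac12)\big|\le C\varrho(\lambda)|\theta_0|.$$
For small $\lambda$ and $|\theta_0|\le B$, the right side is at most $\frac c2\min(|\theta_0|,1)$. For $|\theta_0|>B$ we have $A_\lambda(\theta)=I\{\theta_0<0\}$. So \MP\ holds with $c/2$ in place of $c$, which proves (b). \qed

\section{Comparison with the Whittle Index Policy}
\label{sec:whittle}

We prove Theorem~\ref{thm:whittle}. The size of a Whittle index depends on the labels of other states. In the example below, this makes WIP overrule preferentially those arms that will amplify the next imbalance.

\subsection{A Three-State Model}

Let $\X=\{0,1,2\}$, $\lambda_0=0$ and $\rho\in(0,1)$. With probability $1-\rho$ an arm restarts in a uniformly random state. With probability $\rho$ it moves as follows:
\begin{itemize}
\item from $1$ to $2$ and from $2$ to $1$, under either action;
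\item from $0$ to $1$ under the better action, and from $0$ to $2$ under the worse action.
\end{itemize}
The better action earns $0$ and the worse action earns $-\Delta(x)$. The gaps are independent, with $\Delta(0)$ uniform on $[0,1/4]$ and $\Delta(1),\Delta(2)$ uniform on $[1/2,1]$. Then $g_0=0$ and $V_0=0$, so the names are consistent, and (A1)--(A3) hold.

The labels are independent of the gaps. In case (a) they are i.i.d.\ Bernoulli($\alpha$). In case (b), $b(0)$ is a fair coin, $b(1)=b(0)$ and $b(2)=1-b(0)$. Put
$$m=\frac{1-\rho}3,\quad q=\frac\rho{1+\rho}<\frac12,\quad\sigma=2b(0)-1,\quad e=\sigma\big(b(1)-b(2)\big).$$
In both cases each label has mean $\alpha$, and $e$ is independent of $(b(0),\Delta(0))$. In case (a), $P(e=1)=P(e=-1)=\alpha(1-\alpha)$. In case (b), $e=1$. The number
$$\nu:=\frac{E[e(1+qe)]}{E[1+qe]}$$
equals $2q\alpha(1-\alpha)$ in case (a) and $1$ in case (b). Fix $\rho$ so close to $1$ that $\rho(1+2q\alpha(1-\alpha))>1$. Then in both cases
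$$\Lambda:=\rho(1+\nu)\in(1,2).$$

For $y=1,2$ the action does not affect the transition. So $\gamma_\lambda(y)=\gamma(y)-\lambda$ and $W(y)=\gamma(y)$. Let $\ell_\lambda(y)=\max_u[r(y,u)+\lambda(1-u)]$. The optimality equation gives
$$(1+\rho)\big(V_\lambda(1)-V_\lambda(2)\big)=\ell_\lambda(1)-\ell_\lambda(2),$$
and hence
$$\gamma_\lambda(0)=\gamma(0)-\lambda+\sigma q\big(\ell_\lambda(1)-\ell_\lambda(2)\big).$$
The slope of this function is at most $q-1<0$, so every arm is indexable. For $|\lambda|\le1/2$ we have $\ell_\lambda(y)=\lambda(1-b(y))$. Thus
\begin{equation}\label{eq:W}
\gamma_\lambda(0)=\gamma(0)-\lambda(1+qe)\quad(|\lambda|\le\tfrac12),\qquad W(0)=\frac{\gamma(0)}{1+qe}\in\big(-\tfrac12,\tfrac12\big).
\end{equation}

\subsection{Instability of WIP}

The Whittle indices are a.s.\ distinct. So WIP takes $U^i_n=I\{W^i(X^i_n)>t_n\}$ for some threshold $t_n$. Define the imbalance
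$$Z_n:=\frac1N\sum_i\big(b^i(X^i_n)-U^i_n\big)=\frac1N\sum_ib^i(X^i_n)-\frac MN.$$
Every nonzero summand has the sign of $t_n$. Hence exactly $N|Z_n|$ arms take the worse action at time $n$.

\medskip\noindent\textit{Step 1: a recursion.} Let
$$\chi_t=b(0)-I\{W(0)>t\},\qquad\Psi(t)=mE[\chi_t],\qquad\Phi(t)=mE[e\chi_t].$$
Write $\alpha_t=\alpha$ for $t\ge0$ and $\alpha_t=1-\alpha$ for $t<0$. By \eqref{eq:W},
\begin{align*}
\Psi(t)&=\sgn(t)\,m\alpha_tE\big[\min(4|t|(1+qe),1)\big],\\
\Phi(t)&=\sgn(t)\,m\alpha_tE\big[e\min(4|t|(1+qe),1)\big].
\end{align*}
Thus $t\Phi(t)\ge0$ for all $t$. For $|t|\le1/6$ we have $\Phi(t)=\nu\Psi(t)$. For $|t|\ge1/6$ we have
$$|\Psi(t)|\ge z_0:=\tfrac23m\min(\alpha,1-\alpha).$$

Let $O_n=I\{X_n=0\}$. For each arm, checking the cases $X_n=0$ and $X_n\ne0$ gives
\begin{equation}\label{eq:onestep}
E[b(X_{n+1})\,|\,\F_n]+\rho\,b(X_n)=Y_n-\rho\,O_ne\chi_{t_n},
\end{equation}
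where
$$Y_n=m\big(b(0)+b(1)+b(2)\big)+\rho\big(b(1)+O_nb(0)+(1-O_n)b(2)\big).$$
For $n\ge1$, the variables $O^i_n$ are i.i.d.\ Bernoulli($m$) given $\F_{n-1}$. In particular $E[Y_n]=(1+\rho)\alpha$.

Let $\zeta'_n$ be the largest of
$$\sup_t\Big|\frac1N\sum_iO^i_n\chi^i_t-\Psi(t)\Big|,\qquad\sup_t\Big|\frac1N\sum_iO^i_ne^i\chi^i_t-\Phi(t)\Big|$$
and $N^{-1}|\sum_iY^i_n-(1+\rho)M|$. Given the arms, $\zeta'_n$ depends only on $(O^i_n)_i$. Put
$$\zeta''_n=\big|Z_{n+1}-E[Z_{n+1}|\F_n]\big|,\qquad\zeta_n=\max(\zeta'_n,\zeta''_n).$$
Averaging \eqref{eq:onestep} gives $|Z_{n+1}+\rho Z_n+\rho\Phi(t_n)|\le3\zeta_n$. As $Z_n\Phi(t_n)\ge0$,
$$|Z_{n+1}|\ge\rho|Z_n|+\rho|\Phi(t_n)|-3\zeta_n.$$
If $|t_n|\le1/6$, only arms in state $0$ contribute to $Z_n$, so $|\Phi(t_n)|\ge\nu(|Z_n|-\zeta_n)$. If $|t_n|>1/6$, then $|Z_n|\ge z_0-\zeta_n$. With $z:=\rho z_0/2$, in both cases
\begin{equation}\label{eq:expand}
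|Z_{n+1}|\ge\min(\Lambda|Z_n|,2z)-4\zeta_n.
\end{equation}

\medskip\noindent\textit{Step 2: the errors.} By Lemma~\ref{lem:ulln} and Chebyshev's inequality, the arms have the following properties with probability tending to one:
\begin{itemize}
\item the three quantities defining $\zeta'_n$ are at most $N^{-1/3}$ when each $O^i_n$ is replaced by $m$;
\item at least $NP(e\ne0)/2$ arms have $e\ne0$;
\item at most $zN/2$ of all the gaps are below $z/10$.
\end{itemize}
Fix such arms. The vector $(\chi^i_t)_i$ takes at most $N+1$ values as $t$ varies. By Hoeffding's inequality, there is $c_2>0$ such that for $s\ge2N^{-1/3}$,
\begin{equation}\label{eq:tail}
P(\zeta'_n>s\,|\,\F_{n-1})\le CNe^{-c_2Ns^2},\qquad P(\zeta''_n>s\,|\,\F_n)\le2e^{-c_2Ns^2}.
\end{equation}

\medskip\noindent\textit{Step 3: an imbalance is easier to create than to remove.} The joint state is a Markov chain with positive transition probabilities, so we may take it to be stationary. By \eqref{eq:expand} and \eqref{eq:tail}, for some $c_3>0$ and all large $N$,
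\begin{equation}\label{eq:exit}
P(|Z_n|\ge z,\ |Z_{n+1}|<z)\le P\big(4\zeta_n>(\Lambda-1)z\big)\le e^{-c_3N}.
\end{equation}

Let $s_N=(\Lambda-1)N^{-1/4}/8$ and $k_N=\lceil2N^{3/4}\rceil$. Start from any state at time $0$. With probability at least $1/2$, we have $\zeta'_1\le s_N$ and at least $k_N$ arms with $e\ne0$ are outside state $0$ at time $1$. Condition on such a vector $(O^i_1)_i$, choose $k_N$ of these arms, and condition on the states of all other arms at time $1$.

Each chosen arm independently occupies its state of label $1$, or its state of label $0$, with probability at least $m$ each. The two unanimous outcomes give values of $Z_1$ at least $2N^{-1/4}$ apart. So $|Z_1|\ge N^{-1/4}$ with conditional probability at least $m^{k_N}$.

Let $L$ be a sufficiently large multiple of $\log N$. Given $\F_1$, with probability at least $1/2$ all of $\zeta''_1,\zeta_2,\dots,\zeta_L$ are at most $s_N$. On these events, \eqref{eq:expand} gives inductively
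$$|Z_{n+1}|\ge\min\big(\tfrac{1+\Lambda}2|Z_n|,z\big),\qquad1\le n<L,$$
so that $|Z_L|\ge z$. By stationarity and \eqref{eq:exit},
\begin{align*}
\tfrac14m^{k_N}P(|Z_0|<z)&\le P(|Z_0|<z,\ |Z_L|\ge z)\\
&=P(|Z_0|\ge z,\ |Z_L|<z)\le Le^{-c_3N}.
\end{align*}
Since $k_N=o(N)$, it follows that $P(|Z_0|<z)\to0$.

When $|Z_0|\ge z$, at least $zN/2$ arms each lose at least $z/10$. Hence, with probability tending to one over the arms,
\begin{equation}\label{eq:wiploss}
J^{\WIP}\le-z^2N/40.
\end{equation}

\subsection{Completion of the Proof}

In case (a), $\bar J(0)=0$, and Theorem~\ref{thm:main} gives $E|J^{\LIP}|\le C$. Together with \eqref{eq:wiploss}, this proves the assertion with $c_0=z^2/80$.

In case (b) we show that LIP coincides with WIP. At subsidy $1/4$, an arm is active only in the state of $\{1,2\}$ with label $1$. The passive action at $0$ leads to the other state of $\{1,2\}$, which therefore has the larger stationary probability. So every arm has activity less than $(1-m)/2$, and $\lambda_*\le1/4$ for large $N$. Symmetrically, $\lambda_*\ge-1/4$.

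By \eqref{eq:W}, the score $\gamma_{\lambda_*}(x)+\lambda_*$ equals $\gamma(x)$ for $x=1,2$, and equals $\gamma(0)-q\lambda_*\in(-1/2,1/2)$ for $x=0$. This is the same ordering as that of $W$. So \eqref{eq:wiploss} holds for LIP.

It remains to bound $J^*$ from below, for which we use the virtual arms of \cite{Hong1}. Simulate independent stationary copies of the arms that always take the better action. Couple each copy to its real arm so that they restart together in the same state. The restarts can be resampled from the observed transitions, so this coupling can be implemented.

Let each real arm take the action of its copy, changing as few actions as the budget requires. The copies have mean activity $1/2$, so in expectation $O(\sqrt N)$ actions are changed per step. A changed arm rejoins its copy at the next restart, after a mean time $1/(1-\rho)$. Hence $E|J^*|=O(\sqrt N)$, which proves (b). \qed

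\section{Conclusion}

When the action labels are random with the bias of the budget, LIP loses only a bounded total reward per step, with no hypothesis on the stability of its dynamics. In the same model WIP can lose a fixed amount per arm. This gives a precise sense to the robustness of LIP observed in \cite{ABS}, and shows that its advantage can persist when all arms are indexable.

The results concern heterogeneous populations. They do not cover $N$ copies of one fixed arm, for which the known counterexamples stand. Theorem~\ref{thm:main} holds for every $\alpha$, but for a fixed symmetric ensemble we have reached only budgets near one half. We do not know whether Theorem~\ref{thm:ensemble} extends to all budgets.

\section{Appendix: A Uniform Law of Large Numbers}

We prove Lemma~\ref{lem:ulln} from two standard facts \cite[Sections 2.2 and 2.3]{VW}. Let $\varsigma_i$ be independent fair signs, and put
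$$S_t=N^{-1/2}\sum_i\varsigma_iF(Y_i,t).$$
By right continuity, all suprema may be taken over rational $t$.

\begin{enumerate}
\item \textit{Symmetrization.} The norm in the lemma is at most $2N^{-1/2}\|\sup_t|S_t|\|_{L^2}$.

\item \textit{Dudley's bound.} Given the $Y_i$, let $\mathcal N(v)$ be the least number of balls of radius $v$ that cover $\mathbb R^k$ in the semimetric
$$\Big(\frac1N\sum_i\big(F(Y_i,t)-F(Y_i,t')\big)^2\Big)^{1/2}.$$
Then the conditional $L^2$ norm of $\sup_t|S_t|$ is at most
$$L+C\int_0^{2L}\sqrt{\log\mathcal N(v)}\,dv.$$
\end{enumerate}

Pool the $Nd$ numbers determined by $Y_1,\dots,Y_N$. Call the number of them that are at most $t_j$ the rank of $t_j$. For $0<s\le1$, split the possible ranks into at most $1+dk/s^2$ blocks of diameter at most $s^2N/k$.

Suppose that the ranks of $t_j$ and $t'_j$ lie in the same block for each $j$. Then $F(Y_i,t)=F(Y_i,t')$ for all but at most $s^2N$ values of $i$. So $t$ and $t'$ are at distance at most $2Ls$, and
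$$\mathcal N(2Ls)\le(1+dk/s^2)^k.$$
The integral is therefore at most $CL\sqrt{k\log(2dk)}$, which proves the lemma. \qed

\end{document}
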